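# A short proof of minimax optimality for Lepski-type wavelet procedures over Besov balls with $\pi\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian white noise model, we consider wavelet procedures truncated at the last level whose selected coefficients have norm above $\kappa$ times the noise level. The selection of coefficients is arbitrary, provided that it removes, at each level, at most a constant multiple of the expected noise energy. We give a short proof that, for every $\kappa>1$, these procedures attain the rate $n^{-2s/(1+2s)}$ over the Besov balls $B^s_{\pi,r}(R)$, $\pi\ge2$, under the $\mathbb L^2$ risk. The proof makes no comparison with a procedure truncated at an optimal level and uses no tail bound. Its only probabilistic ingredients are the mean and the variance of a chi-square variable.

**Key Words:** Minimax, adaptive estimation, Lepski method, wavelets, oracle inequality, Besov spaces.

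## 1 Motivation

Suppose that an unknown function $f\in\mathbb L^2([0,1])$ is observed through

$$
dY^n_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad t\in[0,1],
\tag{1.1}
$$

where $W$ is a standard Brownian motion. Over a Besov ball $B^s_{\pi,r}(R)$ with $\pi\ge2$, the minimax mean squared error is of order $n^{-2s/(1+2s)}$. Several wavelet constructions reach this order without knowing $s$; see Kerkyacharian et al. (1996), for densities, and Juditsky (1997) and Cai (1999).

The paper *Wavelet procedures, Lepski method and minimax optimality over Besov spaces*, cited below as [WP], obtains this rate for a whole family of procedures truncated at a random level $\hat j$. This is its main result, Theorem 3.2. The proof follows the scheme of Lepskii (1990); see also Birgé (2001) and, for wavelets, Carpentier (2013). It has four steps:

1. bound the risk at a deterministic level $j_s$ depending on $s$;
2. compare the two procedures on $\{\hat j\le j_s\}$;
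3. bound the probability of $\{\hat j>j_s\}$ by an exponential inequality and a union bound;
4. control the loss on that event by the Cauchy–Schwarz inequality.

The most economical alternative that we know is the argument of Goldenshluger and Lepski (2011), of which Lacour and Massart (2016) give a compact version. It applies to a different selection rule. It still compares the selected estimator with one of fixed index, and it controls the remainder by a concentration inequality.

The present paper dispenses with both the comparison and the concentration inequality. We cut the loss at $\hat j$ itself. The noise levels below $\hat j$ form a geometric sequence, so only the last one matters, and it is controlled because the threshold is exceeded there. The levels above $\hat j$ are controlled because the threshold is not exceeded. Both bounds involve the same quantities, whose sum over all levels does not depend on $\hat j$. The distribution of $\hat j$ is therefore never needed. The argument also gives a non-asymptotic oracle inequality, and it lowers the requirement on the threshold constant from about $\kappa\ge5.27$ to $\kappa>1$.

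The ingredients are classical. Comparing the energy of a level with a threshold is the idea of Kerkyacharian et al. (1996). The benchmark in our oracle inequality is the ideal risk of Donoho and Johnstone (1994), in the block form used by Cai (1999). Carrying the excess noise as an additive remainder is familiar from Goldenshluger and Lepski (2011). Inequality (4.1) is the elementary thin-shell estimate; see Vershynin (2018, Section 3.1). Our contribution is the way they are combined.

One point of the statement needs care. In [WP], $\hat j$ is given both by a minimum and by a maximum, and the two formulas are presented as equivalent. They are not. We use the maximum, on which the proof in [WP] relies, and we show that the theorem is false for the minimum.

Section 2 fixes the notation. Section 3 presents the procedures and the results. The proofs are in Section 4.

## 2 Methodology

### 2.1 Wavelet bases and Besov balls

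We work with the wavelets on $[0,1]$ of Cohen et al. (1993), with $N$ vanishing moments. Put $\Delta_j=\{0,\dots,2^j-1\}$. There is an integer $\tau$ such that, for each $j_0\ge\tau$, the family

$$
\{\phi_{j_0,k}:k\in\Delta_{j_0}\}\cup\{\psi_{j,k}:j\ge j_0,\ k\in\Delta_j\}
$$

is an orthonormal basis of $\mathbb L^2([0,1])$. We write $\alpha_{j,k}=\int f\phi_{j,k}$, $\beta_{j,k}=\int f\psi_{j,k}$ and $\beta_j=(\beta_{j,k})_{k\in\Delta_j}$. The Euclidean norm is denoted by $\|\cdot\|$ and the $\mathbb L^2$ norm by $\|\cdot\|_2$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $a\asymp b$ means that $a/b$ lies between two positive constants.

**Definition 2.1 (Besov balls).** Let $s,R>0$ and $1\le\pi,r\le\infty$. A function $f\in\mathbb L^2([0,1])$ belongs to $B^s_{\pi,r}(R)$ if the sequence

$$
\big(2^{j(s+1/2-1/\pi)}\|\beta_j\|_{\ell_\pi}\big)_{j\ge\tau}
$$

has $\ell_r$ norm at most $R$.

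This is the description by coefficients used in [WP], without the bound on the $\alpha_{\tau,k}$, which we do not need. For $0<s<N$, a ball defined by the $N$-th modulus of smoothness is contained in such a ball, with $R$ multiplied by a constant (Meyer (1990), Cohen et al. (1993)). Our upper bounds thus hold with either definition.

For $\pi\ge2$ and $f\in B^s_{\pi,r}(R)$, Hölder's inequality gives

$$
\|\beta_j\|\le 2^{j(1/2-1/\pi)}\|\beta_j\|_{\ell_\pi}\le R2^{-js},\qquad j\ge\tau.
\tag{2.1}
$$

## 3 Optimality of the adaptive wavelet procedures

### 3.1 Wavelet procedures and assumptions

Let $\tau\le j_0\le j_\infty$ be integers. Set

$$
\hat\alpha_{j_0,k}=\int_0^1\phi_{j_0,k}\,dY^n,\qquad
\hat\beta_{j,k}=\int_0^1\psi_{j,k}\,dY^n,\qquad
t_j=2^{j/2}n^{-1/2}.
$$

The errors $\hat\alpha_{j_0,k}-\alpha_{j_0,k}$ and $\hat\beta_{j,k}-\beta_{j,k}$, $j\ge j_0$, are independent $\mathcal N(0,n^{-1})$ variables.

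Let $u=(u_{j,k})$ be any family of $\{0,1\}$-valued measurable functions of the data. We write $\hat\beta_j=(\hat\beta_{j,k})_{k\in\Delta_j}$ and $\tilde\beta_j=(u_{j,k}\hat\beta_{j,k})_{k\in\Delta_j}$. For $j_0-1\le m\le j_\infty$, put

$$
\hat f_{m,u}=\sum_{k\in\Delta_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k}
+\sum_{j=j_0}^{m}\sum_{k\in\Delta_j}u_{j,k}\hat\beta_{j,k}\psi_{j,k},
\tag{3.1}
$$

where an empty sum is zero. Given $\kappa>0$, the truncation level is

$$
\hat j=\max\big\{j\in\{j_0,\dots,j_\infty\}:\ \|\tilde\beta_j\|>\kappa t_j\big\},
\tag{3.2}
$$

with $\hat j=j_0-1$ if the set is empty. The only condition on $u$ is that of [WP].

**Assumption H.** There is a constant $K\ge0$, independent of $n$ and $f$, such that almost surely

$$
\|\hat\beta_j-\tilde\beta_j\|\le Kt_j,\qquad j_0\le j\le j_\infty.
$$

For instance, $u\equiv1$ satisfies it with $K=0$. The choices $u_{j,k}=1_{\{\|\hat\beta_j\|\ge ct_j\}}$ and $u_{j,k}=1_{\{|\hat\beta_{j,k}|\ge cn^{-1/2}\}}$ satisfy it with $K=c$.

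### 3.2 Upper bounds

The first result requires no smoothness.

**Theorem 3.1.** *Let $\kappa>1$, suppose that Assumption H holds, and put $A=(1+K+\kappa)\vee(\kappa-1)^{-1}$. Then, for all $n\ge1$ and $f\in\mathbb L^2([0,1])$, the procedure (3.1)–(3.2) satisfies*

$$
\mathbb E^n_f\|\hat f_{\hat j,u}-f\|_2^2\le
\frac{2^{j_0}}n
+10A^4\sum_{j=j_0}^{j_\infty}\left[\Big(\|\beta_j\|^2\wedge\frac{2^j}n\Big)+\frac2n\right]
+\sum_{j>j_\infty}\|\beta_j\|^2.
\tag{3.3}
$$

Summing geometric series then gives the main theorem of [WP], for every $\kappa>1$.

**Theorem 3.2.** *Let $2^{j_0}\asymp\ln n$, $2^{j_\infty}\asymp n$ and $\kappa>1$, and suppose that Assumption H holds. For $R>0$, $0<s<N$, $2\le\pi\le\infty$ and $1\le r\le\infty$, there are constants $C$ and $n_0$ such that the procedure (3.1)–(3.2) satisfies*

$$
\sup_{f\in B^s_{\pi,r}(R)}\mathbb E^n_f\|\hat f_{\hat j,u}-f\|_2^2\le Cn^{-\frac{2s}{1+2s}},\qquad n\ge n_0.
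$$

### 3.3 On the definition of $\hat j$

This subsection matches our statement with the one printed in [WP]. It plays no part in the proofs of the two theorems.

**Proposition 3.1.** *Let $u\equiv1$, and let $j_0,j_\infty,R,s,\pi,r$ be as in Theorem 3.2.*

*(i) If $0<\kappa\le1$, the risk of $\hat f_{\hat j,u}$ at $f=0$ does not tend to zero.*

*(ii) If $\kappa>1$ and (3.2) is replaced by $\min\{j\in\{j_0,\dots,j_\infty\}:\|\tilde\beta_j\|\le\kappa t_j\}-1$, with any convention for the empty set, then the maximal risk over $B^s_{\pi,r}(R)$ is at least $c(\ln n)^{-(1+2s)}$ for some $c>0$ and all large $n$.*

The condition on the threshold in [WP] is $\kappa^2-8\ln(\kappa/2)\ge20$. Its intended solutions, those to which the chi-square bound used there applies, are $\kappa\ge5.26\ldots$. Theorem 3.2 covers all of them. The inequality also has the spurious solutions $0<\kappa\le0.16\ldots$, for which the conclusion fails by (i).

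Part (ii) shows that the minimum formula of [WP] cannot be read literally. It agrees with (3.2) once the inequality is required at the level $j$ *and at all higher levels* up to $j_\infty$, which is how it is used in the bound for $V_2$ in [WP]. Stopping at the first small increment is the "fast balancing" rule, which Bauer (2010) analyses under a Gaussian prior on the signal.

**Remark 3.1.** In [WP] the test is also written with the increments $\|\hat f_{j,u}-\hat f_{j-1,u}\|_2$ in place of $\|\tilde\beta_j\|$, under the convention $\hat f_{j_0-1,u}=0$. Theorem 3.2 holds for this variant of (3.2) as well.

Indeed, the two procedures coincide unless the set in (3.2) is empty. In that case ours is the first sum in (3.1), say $P$. The variant is either $\hat f_{j_0,u}$, at distance $\|\tilde\beta_{j_0}\|\le\kappa t_{j_0}$ from $P$, or $0$. The latter occurs only if $\|\hat f_{j_0,u}\|_2\le\kappa t_{j_0}$, and then $\|P\|_2\le\kappa t_{j_0}$. So the squared distance between the two procedures never exceeds $\kappa^2t_{j_0}^2=O(n^{-1}\ln n)$.

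## 4 Appendix: proofs

**Proof of Theorem 3.1.** For $j\ge j_0$, set

$$
b_j=\|\beta_j\|,\qquad e_j=\|\hat\beta_j-\beta_j\|,\qquad w_j=|e_j-t_j|,\qquad \rho_j=(b_j\wedge t_j)+w_j.
$$

The variable $ne_j^2$ is chi-square, with mean $2^j$ and variance $2^{j+1}$. Since $w_j=|e_j^2-t_j^2|/(e_j+t_j)$, we have

$$
\mathbb E^n_f\,w_j^2\le\frac{\operatorname{Var}(e_j^2)}{t_j^2}=\frac2n.
\tag{4.1}
$$

We now fix an outcome for which the inequalities of Assumption H hold. As $e_j\le t_j+w_j$,

$$
\|\tilde\beta_j-\beta_j\|\le(K+1)t_j+w_j,\qquad j_0\le j\le j_\infty.
\tag{4.2}
$$

*The levels above $\hat j$.* For $\hat j<j\le j_\infty$, we claim that

$$
b_j\le A\rho_j.
\tag{4.3}
$$

This is clear if $b_j\le t_j$. Otherwise $\rho_j=t_j+w_j$, and $\|\tilde\beta_j\|\le\kappa t_j$ together with (4.2) gives $b_j\le(\kappa+K+1)t_j+w_j\le A\rho_j$.

*The level $\hat j$.* For $j=\hat j\ge j_0$, we claim that

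$$
t_j\le A\rho_j.
\tag{4.4}
$$

This is clear if $t_j\le b_j$. Otherwise $\rho_j=b_j+w_j$, and $\kappa t_j<\|\tilde\beta_j\|\le\|\hat\beta_j\|\le b_j+t_j+w_j$ gives $(\kappa-1)t_j<\rho_j$.

*Summation.* By Parseval's identity,

$$
\|\hat f_{\hat j,u}-f\|_2^2
=\sum_{k\in\Delta_{j_0}}(\hat\alpha_{j_0,k}-\alpha_{j_0,k})^2
+\underbrace{\sum_{j=j_0}^{\hat j}\|\tilde\beta_j-\beta_j\|^2}_{S_1}
+\underbrace{\sum_{j=\hat j+1}^{j_\infty}b_j^2}_{S_2}
+\sum_{j>j_\infty}b_j^2.
\tag{4.5}
$$

If $\hat j=j_0-1$, then $S_1=0$. Otherwise (4.2), the bound $\sum_{j=j_0}^{\hat j}t_j^2\le2t_{\hat j}^2$ and (4.4) give

$$
S_1\le4A^2t_{\hat j}^2+2\sum_{j=j_0}^{\hat j}w_j^2
\le4A^4\rho_{\hat j}^2+2\sum_{j=j_0}^{\hat j}\rho_j^2.
$$

By (4.3), $S_2\le A^2\sum_{j=\hat j+1}^{j_\infty}\rho_j^2$. Since $A\ge2$, in both cases

$$
S_1+S_2\le5A^4\sum_{j=j_0}^{j_\infty}\rho_j^2
\le10A^4\sum_{j=j_0}^{j_\infty}\big[(b_j^2\wedge t_j^2)+w_j^2\big].
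$$

The right-hand side involves neither $\hat j$ nor $u$. The first sum in (4.5) has mean $2^{j_0}/n$. Taking expectations and using (4.1) proves (3.3). $\square$

**Proof of Theorem 3.2.** Take $n$ large enough that $\tau\le j_0\le j_\infty$, and put $x=n^{1/(1+2s)}$. By (2.1),

$$
\sum_{j=j_0}^{j_\infty}\Big(\|\beta_j\|^2\wedge\frac{2^j}n\Big)
\le\sum_{2^j\le x}\frac{2^j}n+\sum_{2^j>x}R^22^{-2js}
\le\Big(2+\frac{R^2}{1-4^{-s}}\Big)n^{-\frac{2s}{1+2s}}.
$$

In (3.3), the term $2^{j_0}/n$ and the $O(\ln n)$ terms $2/n$ contribute $O(n^{-1}\ln n)$. The last sum is $O(n^{-2s})$, by (2.1) and $2^{j_\infty}\asymp n$. Both bounds are uniform over the ball and are $O(n^{-2s/(1+2s)})$. $\square$

**Proof of Proposition 3.1.** We keep the notation $e_j$ and $w_j$.

(i) Let $f=0$. By the central limit theorem, the probability of $\{e_{j_\infty}>t_{j_\infty}\}$ tends to $1/2$. On this event $\hat j=j_\infty$, and the loss is at least $t_{j_\infty}^2\asymp1$.

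(ii) Put $l=j_0+1$ and $f_n=R\,2^{-(l+1)(s+1/2)}\psi_{l+1,0}$. This function belongs to $B^s_{\pi,r}(R)$, and its coefficients at the level $l$ vanish. By (4.1) and Markov's inequality,

$$
\mathbb P^n_{f_n}\big(\|\hat\beta_l\|>\kappa t_l\big)
\le\mathbb P^n_{f_n}\big(w_l>(\kappa-1)t_l\big)
\le\frac{2}{(\kappa-1)^22^l}\longrightarrow0.
$$

With probability tending to one, the modified rule therefore selects a level smaller than $l$. The loss is then at least $\|f_n\|_2^2\asymp(\ln n)^{-(1+2s)}$. $\square$

## References

[WP] *Wavelet procedures, Lepski method and minimax optimality over Besov spaces.* Manuscript.

Bauer, F. (2010). Applying Lepskij-balancing in practice. arXiv:1008.0657.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes–Monograph Series* 36, 113–133.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

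Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. arXiv:1306.5899.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6, 1–25.

Kerkyacharian, G., Picard, D. and Tribouley, K. (1996). $L^p$ adaptive density estimation. *Bernoulli* 2, 229–247.

Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger–Lepski method. *Stochastic Process. Appl.* 126, 3774–3789. arXiv:1503.00946.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

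Meyer, Y. (1990). *Ondelettes et opérateurs I.* Hermann, Paris.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
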